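\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Online Edge Video Analytics: A Competitive Ratio That Depends Only on Capacity Swing and Profiling Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The age of processed information (AoPI) is the age of the newest correctly recognized frame of a camera. We give an online policy whose AoPI guarantee needs neither exponential delays nor stationarity. Any number of weighted cameras share any number of edge servers, each with its own link and processor. Frames appear at arbitrary times, are routed individually, and may be suspended or abandoned. Each frame reveals its own menu of configurations, with arbitrary work distributions and energy charges. The input is fixed in advance, and work requirements and recognition outcomes are independent across frames. Suppose that every capacity stays within a factor $\beta$ of a known minimum and that accuracies are known within a factor $\kappa$. Then the expected AoPI plus energy of our policy is at most $40\beta\kappa$ times that of the best offline policy. The offline policy knows the whole input and learns whether each result was correct, but does not foresee random work or outcomes. Our policy never learns which results were correct. We also prove that every online policy has ratio at least $\max\{2\beta/5,\,2\kappa-1\}$, so the dependence on each parameter is optimal when the other is fixed. Against offline policies with a latency limit, $\beta$ can be replaced by the square of the capacity swing over a suitable short window.
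\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} edge video analytics system decides which frames to upload, where to send them, and which resolution and neural network to use. A result helps its user only if it is both recent and correct. Li \emph{et al.} \cite{li} combined these requirements in the age of processed information (AoPI). They computed its average for exponential delays and optimized the resulting formulas slot by slot. Their goal was good long-run service when future content and network conditions are unknown. Two obstacles to that goal remain.

The first is the delay model. Li \emph{et al.} report that their measured delays are not exponential, and they leave general distributions and energy consumption as future work. For general distributions, the best policy may abort an upload or suspend a computation, and no formula for its AoPI is available. \textit{How can one bound the AoPI of all policies when every frame may have different delay distributions and a different accuracy?}

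The second is the benchmark. The guarantee in \cite[Theorem 4]{li} compares steady-state formulas, uses a stationary reference policy, and contains an optimization gap that is left unbounded. It does not tell us how much is lost by not knowing the future. For average delay, that loss is known to be unbounded \cite{bansal,garg}. \textit{Can an online policy stay within a fixed factor of the offline optimal AoPI, however many cameras, servers and configurations there are?}

For the first question, we compare every policy with a deterministic virtual age. A policy can be much fresher than the virtual age only by delivering many correct results with short latency. Its treatment of each such frame is a mixture of simple timeout rules.

For the second question, we design a policy called randomized launching with resumption (RLR). It chooses rates for the timeout rules by a linear program and launches frames at random with those rates. Each server works on its most recently launched frame. The dual prices of the program limit how many quick results any competitor can deliver.

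In the model of Section \ref{sec:model}, we obtain the following results.
\begin{itemize}
\item RLR is $40\beta\kappa$-competitive for AoPI plus energy on every horizon, where $\beta$ is the capacity swing and $\kappa$ is the profiling error (Theorem \ref{th:main}). With constant capacities and exact profiles, the ratio is the absolute constant $40$. No extra capacity is given to the online policy.
\item Suppose that capacities change by at most a factor $\lambda$ over any interval of length $7\lambda^2H\ln(100\beta)$. Then a variant is $40\lambda^2\kappa$-competitive against offline policies with latency at most $H$ (Theorem \ref{th:slow}).
\item No online policy has ratio below $\max\{2\beta/5,2\kappa-1\}$ (Theorem \ref{th:lower}). The optimal ratio is therefore $\Theta(\beta)$ for exact profiles and $\Theta(\kappa)$ for constant capacities.
\end{itemize}
As in \cite{li}, each server has its own link and the randomness of different frames is independent. Unlike \cite{li}, we select a server per frame, let suspended work resume, and impose no constraint on long-run average accuracy.

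Section \ref{sec:related} discusses earlier work, and Section \ref{sec:model} gives the model. Section \ref{sec:aopi} bounds the AoPI from above and below. Section \ref{sec:alg} presents RLR and its guarantees. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:end} concludes.

\section{Related Work}
\label{sec:related}
When recognition never fails, AoPI is the age of information (AoI), surveyed in \cite{survey}. We group earlier results by what they assume about the input.

\textbf{Fixed service statistics}: Bedewy \emph{et al.} \cite{bedewy} proved that serving the newest packet first is age-optimal for one source with exponential service. Kadota \emph{et al.} \cite{kadota} bounded the loss of randomized and index policies for many sources in slotted time. For a shared queue, Saurav \cite{saurav} obtained ratio 3 with Poisson arrivals, and Saurav and Vaze \cite{svmulti} obtained ratios that depend on the arrival statistics. Recent papers study preemption under general service laws \cite{moltafet}, AoPI under threshold offloading \cite{fredholm}, and the choice between fast and reliable transmissions without feedback \cite{wegener}. In these works the service statistics do not change arbitrarily from one update to the next.

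\textbf{Arbitrary inputs}: The closest result is due to Saurav and Vaze \cite{svsingle}. They proved a constant competitive ratio for arbitrary arrival times and known, arbitrary sizes, with one source, one server and no failures. Their constant is smaller than ours in that case. For many sources with one-slot packets and unobserved adversarial channels, the bounds of \cite{banerjee} grow with the number of sources. With observed channels, \cite{mandal} gives ratios $2$ and $8/3$ for two and three sources. Regret under drifting channels is studied in \cite{wang}. We know of no earlier ratio independent of the number of sources for arbitrary sizes, even on one reliable server.

\textbf{Delay minimization}: No deterministic algorithm is constant-competitive for weighted flow time on one machine \cite{bansal}. When jobs are restricted to subsets of the machines, even unweighted flow time has an unbounded ratio \cite{garg}. Our model has both weights and such restrictions, so Theorem \ref{th:main} separates age from delay.

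Several of our tools come from this literature. Squared-age indices appear in \cite{kadota}, and the view of a strategy as a mixture of timeouts appears in \cite{luby}. Independent rounding of time-indexed programs is used for stochastic jobs in \cite{skutella}. Dual fitting for online scheduling was developed in \cite{anand,im}, and \cite{im} builds dual variables from medians. We also use the classical busy-period argument for last-come-first-served queues and the interval covering argument behind the Hardy--Littlewood maximal inequality.

\begin{table}[t]
\centering
\caption{Main symbols}
\label{tab}
\begin{tabular}{|c|l|}
\hline
$\beta$, $\kappa$ & capacity swing, profiling error\\ \hline
$r_i$, $w_i$ & generation time and camera weight of frame $i$\\ \hline
$q_\pi,\ell_\pi,e_\pi$ & success estimate, mean work, mean charge of plan $\pi$\\ \hline
$x_\pi(t)$ & launch rate of plan $\pi$\\ \hline
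$u_n(t),a_n(t)$ & virtual timestamp and virtual age of camera $n$\\ \hline
$g_i(t),\omega_i(t)$ & lead and window of frame $i$\\ \hline
$F_T,E_T,J_T$ & AoPI cost, energy cost, and their sum\\ \hline
\end{tabular}
\end{table}

\section{System Model}
\label{sec:model}
Time is continuous. There are $N$ cameras and $S$ edge servers, and camera $n$ has weight $w_n>0$. Table \ref{tab} collects the main symbols.

\subsection{Frame Uploading Model}
Server $s$ has a link of speed $B_s(t)$ and a processor of speed $C_s(t)$. Each speed has a known positive lower bound, which we take as its unit. The speeds are otherwise arbitrary measurable functions with
\begin{equation}
1\le B_s(t)\le\beta,\qquad 1\le C_s(t)\le\beta .
\end{equation}

Frame $i$ is generated by camera $n(i)$ at an arbitrary time $r_i\ge0$. We write $w_i=w_{n(i)}$. Every bounded interval contains finitely many generation times.

Each frame has a finite menu of \emph{options}, which represent choices of server, resolution and model. An option specifies a server and the joint law of a triple $(X,Y,Z)$. Here $X\ge0$ is the transmission work, $Y\ge0$ is the computation work, and $Z\in\{0,1\}$ indicates correct recognition. The law is arbitrary and may differ between frames and options. In particular, it can reflect the current content and channel gain, and its three coordinates may be dependent. Triples of different frames are independent.

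A policy selects at most one option for frame $i$, at any time from $r_i$ on. The upload ends when the link of the selected server has given the frame $X$ units of work.

\subsection{Frame Processing Model}
After the upload, the processor of that server may work on the frame. The result is delivered after $Y$ units of work. A stage with zero work ends immediately. A policy may divide each speed among frames as it wishes, and may suspend, resume or abandon any frame.

Each option comes with an accuracy profile $\hat p$ satisfying
\begin{equation}
\label{eq:profile}
\hat p(X,Y)\le\Prob(Z=1\mid X,Y)\le\kappa\,\hat p(X,Y).
\end{equation}
It also has a finite, nonnegative, nondecreasing energy function $\chi$. Once the option is selected, its accumulated charge is $\chi(x,y)$, where $x$ and $y$ are the amounts of transmission and computation work performed so far. Taking $\chi=0$ removes energy from the problem. The delay model of \cite{li} corresponds to independent $X,Y,Z$ with $X$ and $Y$ exponential.

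\subsection{Problem Formulation}
The AoPI $\Delta_n(t)$ equals $t$ minus the largest generation time of a correct result of camera $n$ delivered by time $t$. If there is no such result, $\Delta_n(t)=t$. Let $E_T$ be the expected energy charge up to time $T$, and put
\begin{equation}
F_T=\sum_n w_n\,\E\int_0^T\Delta_n(t)\,dt .
\end{equation}
The problem is
\begin{equation}
\mathbf{(P1)}\qquad \min\ J_T=F_T+E_T .
\end{equation}

An \emph{instance} consists of the weights, speeds, generation times and menus. It is fixed in advance.

At time $t$, an \emph{online} policy knows the weights, the speeds so far, and the frames generated so far. For each of their options it knows the server, the law of $(X,Y)$, and the functions $\hat p$ and $\chi$. It observes when stages end. It does not know $T$ and never observes $Z$.

An \emph{offline} policy knows $T$ and the whole instance, including the true accuracies. It observes when stages end, and it observes $Z$ at each delivery. It has no other information about the realized triples. Both kinds of policy may randomize.

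Starred quantities refer to an arbitrary offline policy. An online policy is \emph{$R$-competitive} if $J_T\le R J_T^*$ for every instance, every $T$ and every offline policy. The same factor then holds for long-run averages. Frames generated after $T$ do not affect the online cost and cannot help the offline policy, so we delete them in the analysis.

\section{AoPI Analysis}
\label{sec:aopi}
This section defines the virtual age. We show that it bounds the AoPI of a class of randomized policies from above, and that it also yields a lower bound for every policy. Throughout,
\begin{equation}
\alpha=1/16,\qquad m=1/20 .
\end{equation}

\subsection{Plans and the Virtual Age}
A \emph{plan} $\pi$ for a frame consists of an option, a number $\theta\ge0$ and a measurable function $\vartheta:[0,\theta]\to[0,\infty)$. The plan gives the upload at most $\theta$ units of work. If the upload ends, it gives the computation at most $\vartheta(X)$ units. The frame is abandoned if either allowance is insufficient. The total work is
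\begin{equation}
W=\min(X,\theta)+\ind\{X\le\theta\}\min(Y,\vartheta(X)).
\end{equation}
It is at most $\sup_{x\le\theta}(x+\vartheta(x))$, which we call the \emph{span} of the plan.

Let $s(\pi)$ be the server of the plan, $\ell_\pi=\E W$ its mean work, and $e_\pi$ its mean charge. Put
\begin{equation}
q_\pi=\E\big[\hat p(X,Y)\ind\{X\le\theta,\ Y\le\vartheta(X)\}\big].
\end{equation}
The plan \emph{succeeds} if $X\le\theta$, $Y\le\vartheta(X)$ and $Z=1$. By \eqref{eq:profile}, its success probability lies in $[q_\pi,\kappa q_\pi]$. Write $\Pi_i$ for the set of plans of frame $i$.

Consider deterministic, piecewise constant \emph{launch rates} $x_\pi(t)\ge0$, supported on finitely many plans. Define
\begin{equation}
\nu_i(t)=\sum_{\pi\in\Pi_i}q_\pi x_\pi(t).
\end{equation}
For camera $n$, divide time into \emph{epochs}. An epoch ends when the integral of $\sum_{i:n(i)=n}\nu_i$ over it reaches $m$. The \emph{virtual timestamp} $u_n$ starts at $0$ and changes only at the end of an epoch, by
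\begin{equation}
\label{eq:update}
u_n\leftarrow e^{-m}u_n+\frac{1-e^{-m}}{m}\int_{\rm epoch}\sum_{i:n(i)=n}r_i\nu_i(t)\,dt .
\end{equation}
The \emph{virtual age} is $a_n(t)=t-u_n(t)$, and its total cost is
\begin{equation}
A=\sum_n w_n\int_0^T a_n(t)\,dt .
\end{equation}

The \emph{lead} and the \emph{window} of frame $i$ are
\begin{equation}
\label{eq:window}
g_i(t)=r_i-u_{n(i)}(t),\qquad \omega_i(t)=\alpha g_i(t).
\end{equation}
The frame is \emph{active} when $0\le t-r_i<\omega_i(t)$. A plan in $\Pi_i$ is \emph{eligible} when frame $i$ is active and the span is at most $\omega_i(t)$. The rates are \emph{admissible} if only eligible plans have positive rates and, at all times,
\begin{align}
3\omega_i(t)\sum_{\pi\in\Pi_i}x_\pi(t)&\le1 &&\text{for each active }i,\label{eq:c1}\\
3\sum_{\pi:s(\pi)=s}\ell_\pi x_\pi(t)&\le1 &&\text{for each server }s.\label{eq:c2}
\end{align}

An active frame has $u_{n(i)}(t)<r_i\le t$. Under admissible rates, $u_n$ is therefore nondecreasing and $0\le u_n(t)\le t$. Hence $\omega_i$ is nonincreasing, and frame $i$ is active on an interval starting at $r_i$. On that interval, $\omega_i(t)$ is at least the length of the interval. Thus \eqref{eq:c1} gives
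\begin{equation}
\label{eq:third}
\int_0^\infty\sum_{\pi\in\Pi_i}x_\pi(t)\,dt\le\frac13 .
\end{equation}

\subsection{AoPI under Randomized Launching}
\label{sec:launch}
Admissible rates are executed as follows. Each frame draws an independent uniform number in $[0,1]$. It is \emph{launched} when the integral of its total rate reaches that number, with a plan chosen in proportion to the current rates. Thus each frame is launched at most once, and $x_\pi(t)$ is the probability density of a launch with plan $\pi$ at time $t$.

Each server keeps its launched frames in a stack. It executes the plan of the top frame at full speed, using its link or its processor as that frame requires, and leaves the other idle. A new frame goes on top. A frame leaves when its plan ends, and the frame below it resumes.

\begin{theorem}
\label{th:upper}
For any admissible rates, this policy satisfies $F_T\le\frac54A$.
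\end{theorem}
\begin{proof}
Fix a camera and omit its index. Let $t_i$ be the launch time of frame $i$, $W_i$ its work, and $D_i$ its time in the stack. Let $U(t)$ be the largest $r_i$ among this camera's frames that are launched by time $t$ and whose plans succeed, whether or not they have been delivered. Set $U(t)=0$ if there are none.

\emph{Step 1: $\E U(t)\ge u(t)$.} Independence gives, for $y\ge0$,
\begin{equation}
\Prob(U(t)\le y)\le\exp\Big(-\sum_{i:r_i>y}\int_0^t\nu_i\Big),
\end{equation}
where the sum is over this camera's frames. The right side is the distribution function of the largest mark up to time $t$ in a Poisson process that produces mark $r_i$ at rate $\nu_i$.

In that process, keep a stored mark, initially $0$. After each epoch containing a point, replace it by the mark of a uniformly chosen point of that epoch. An epoch is empty with probability $e^{-m}$, independently of earlier epochs. The mean of the stored mark therefore follows \eqref{eq:update} and equals $u(t)$. The stored mark never exceeds the largest mark, which proves the claim.

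\emph{Step 2: time in the stack.} Let $\mathcal H_t$ record all launches of all cameras up to time $t$, with their plans and realized triples. By \eqref{eq:third}, a frame not yet launched has conditional launch intensity at most $\frac32x_\pi(t)$ for plan $\pi$. Let $Q_s(t,t']$ be the total work launched to server $s$ during $(t,t']$. By \eqref{eq:c2}, the compensator of this work process grows at rate at most $1/2$.

Let $\tau_j$ be the time for which frame $j$ is actually served. Speeds are at least one, so $\tau_j\le W_j$. If frame $i$ is launched to server $s$, the stack rule gives
\begin{equation}
\label{eq:stack}
D_i=\tau_i+\sum_{j\text{ on }s:\ t_i<t_j<t_i+D_i}\tau_j .
\end{equation}
The departure time is a stopping time. It is bounded because there are finitely many frames and their spans are bounded. Optional stopping yields
\[
\E[D_i\mid\mathcal H_{t_i}]\le W_i+\tfrac12\E[D_i\mid\mathcal H_{t_i}].
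\]
Since $W_i\le\alpha g_i(t_i)\le\alpha a(t_i)$, we obtain
\begin{equation}
\label{eq:delay}
\E[D_i\mid\mathcal H_{t_i}]\le2W_i\le2\alpha a(t_i).
\end{equation}

\emph{Step 3: the cost of waiting.} Let $G_i\ge0$ be the jump of $U$ at $t_i$, which is $\mathcal H_{t_i}$-measurable. Then
\begin{equation}
\label{eq:pending}
\Delta(t)\le t-U(t)+\sum_iG_i\ind\{t_i\le t<t_i+D_i\}.
\end{equation}
To see this, take the last jump of $U$ whose frame has been delivered by time $t$, or time $0$ if there is none. All later jumps up to $t$ belong to frames still in a stack. Their sum is $U(t)$ minus the timestamp of that delivered frame.

Put $b(t)=t-\E U(t)$. This function is continuous, and $0\le b\le a$ by Step 1. Since $a$ is deterministic, \eqref{eq:delay} and \eqref{eq:pending} give
\begin{equation}
\E\int_0^T\Delta\,dt\le\int_0^Tb\,dt+2\alpha\int_0^Ta\,d(\E U).
\end{equation}
Integrating by parts and using $da\le dt$,
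\begin{align}
\int_0^Ta\,d(\E U)&=\int_0^Ta\,dt-a(T)b(T)+\int_0^Tb\,da\nonumber\\
&\le2\int_0^Ta\,dt .
\end{align}
Summing over cameras gives $F_T\le(1+4\alpha)A=\frac54A$.
\end{proof}

The key fact is \eqref{eq:delay}. A frame's expected time in the stack is proportional to its own work, whatever the sizes of the other frames and the current backlog.

We also need to bound the total \emph{value} of the rates,
\begin{equation}
V=\int_0^T\sum_iw_i\,g_i(t)^2\,\nu_i(t)\,dt .
\end{equation}

\begin{lemma}
\label{le:value}
Admissible rates satisfy $V\le\frac{20}{19}A$.
\end{lemma}
\begin{proof}
Consider a completed epoch of one camera. Let $a$ be its virtual age just before the update, and let $M$ be the integral of $\sum_ig_i\nu_i$ over the epoch. Every lead used in the epoch is at most $a$. Hence $M\le ma$, and the unweighted value of the epoch is at most $aM$.

By \eqref{eq:update}, the virtual age falls by $\delta=(1-e^{-m})M/m$, which is at most $(1-e^{-m})a$. Thus $a^2/2$ falls by
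\begin{equation}
\delta\Big(a-\frac\delta2\Big)\ge aM\,\frac{1-e^{-2m}}{2m}\ge(1-m)\,aM .
\end{equation}
The epoch unfinished at time $T$ has unweighted value at most $m\,a(T)^2\le a(T)^2/2$. Finally, $\int_0^Ta\,dt$ equals $a(T)^2/2$ plus the sum of all falls of $a^2/2$. Therefore $(1-m)V\le A$.
\end{proof}

\subsection{AoPI under an Arbitrary Policy}
Fix admissible rates and their virtual timestamps. For $r\in[0,T]$, let $\gamma_n(r)$ be the supremum of all $\gamma\ge0$ such that
\begin{equation}
\label{eq:gamma}
r+\alpha\gamma\le T,\qquad u_n(r+\alpha\gamma)\le r-\gamma .
\end{equation}
These $\gamma$ form an interval containing $0$. Put
\[
\gamma_i=\gamma_{n(i)}(r_i),\qquad I_i=[r_i,\ r_i+\alpha\gamma_i).
\]
Both are deterministic. Monotonicity of $u_n$ gives
\begin{equation}
\label{eq:persist}
g_i(t)\ge\gamma_i,\qquad \omega_i(t)\ge|I_i|\qquad(t\in I_i).
\end{equation}
In particular, frame $i$ is active throughout $I_i$.

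\begin{theorem}
\label{th:any}
Fix an offline policy and $K>0$. Let $\mathcal C_i$ be the event that it delivers a correct result for frame $i$ by time $r_i+\gamma_i/K$. Then
\begin{equation}
\frac{A}{1+\alpha}\le(K+1)F_T^*+\frac1{2K}\sum_iw_i\gamma_i^2\,\Prob(\mathcal C_i).
\end{equation}
\end{theorem}
\begin{proof}
Fix a camera and omit its index. The linear map $(r,\gamma)\mapsto(t,y)=(r+\alpha\gamma,r-\gamma)$ multiplies areas by $1+\alpha$. It maps the region defined by $r,\gamma\ge0$ and \eqref{eq:gamma} onto $\{0\le t\le T,\ u(t)\le y\le t\}$. Hence
\begin{equation}
\label{eq:area}
\int_0^Ta(t)\,dt=(1+\alpha)\int_0^T\gamma(r)\,dr .
\end{equation}

Next, let $r\le t$. If $\gamma>t-r$ satisfies \eqref{eq:gamma} at $t$, then $\gamma-(t-r)$ satisfies it at $r$, because $u$ is nondecreasing. Thus
\begin{equation}
\label{eq:slope}
\gamma(t)\le\gamma(r)+t-r .
\end{equation}
Also $\gamma(0)=0$.

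Fix a realization of the offline policy. Before its first correct delivery, $\gamma(t)\le t=\Delta^*(t)$. At any later time, $\Delta^*(t)=t-r_i$ for some correctly delivered frame $i$, and \eqref{eq:slope} gives
\begin{equation}
\gamma(t)-(K+1)\Delta^*(t)\le\gamma_i-K(t-r_i).
\end{equation}
The right side can be positive at such a time only if $\mathcal C_i$ occurs. Its positive part has integral $\gamma_i^2/(2K)$ over $t\ge r_i$. Integrate over $[0,T]$, take expectations, sum with the weights, and apply \eqref{eq:area}.
\end{proof}

To bound $\Prob(\mathcal C_i)$, we express the offline policy through plans.

\begin{lemma}
\label{le:plan}
Fix an offline policy, a frame $i$ and a deterministic time $d\ge r_i$. Condition on the policy's random seed and on the triples of all options of all other frames. Then either no option is selected for frame $i$ by time $d$, or its work, charge and outcome up to time $d$ are those of a fixed plan of span at most $\beta(d-r_i)$.
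\end{lemma}
\begin{proof}
Under this conditioning, the run is determined until the upload of frame $i$ ends. In particular, the selected option is determined, and its triple retains its original law. Let $\theta$ be the link work that the frame would receive by time $d$ if the upload never ended. On impossible histories we let the policy idle. The actual upload ends by time $d$ exactly when $X\le\theta$.

Given also $X=x\le\theta$, the run is determined until the computation ends. Let $\vartheta(x)$ be the processor work that the frame would receive by time $d$ if the computation never ended. These choices define the required plan. The stages are consecutive and each runs at speed at most $\beta$, so $x+\vartheta(x)\le\beta(d-r_i)$.
\end{proof}

\section{Online Algorithm Design}
\label{sec:alg}
Theorem \ref{th:any} values a correct result by a squared lead. RLR maximizes the rate at which it collects such value, after a deduction for energy.

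\subsection{The Rate Allocation Problem}
At time $t$, consider the following linear program over finitely supported nonnegative rates on the eligible plans:
\begin{align}
\mathbf{(P2)}\quad \sup_x\ &\sum_i\sum_{\pi\in\Pi_i}\big(w_i\,g_i(t)^2q_\pi-100\,e_\pi\big)x_\pi\\
\text{s.t. }&\eqref{eq:c1},\ \eqref{eq:c2}.\nonumber
\end{align}
Denote its value by $\Phi(t)$. It is nonnegative, and it is finite by \eqref{eq:c1}. The supremum need not be attained for general laws, so Algorithm \ref{alg} asks only for $99\%$ of it.

\begin{algorithm}[t]
\caption{Randomized launching with resumption (RLR)}
\label{alg}
\begin{algorithmic}[1]
\STATE Set $u_n=0$ for every camera and set all rates to zero.
\FOR{each time $t$ at which a frame is generated, a frame stops being active, or an epoch ends}
\STATE Apply \eqref{eq:update} to each camera whose epoch has ended.
\STATE By a deterministic rule, choose feasible rates for (P2) with objective at least $0.99\,\Phi(t)$.
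\STATE Keep these rates until the next such time. Launch and serve frames as in Section \ref{sec:launch}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The program does not change between the listed events. By \eqref{eq:third}, $k$ frames cause at most $20k/3$ epoch ends, and hence fewer than $9k$ events. The rates are therefore well defined and admissible. They depend only on the revealed part of the instance, and not on the random launches. RLR needs neither $\beta$ nor $\kappa$.

\begin{lemma}
\label{le:dual}
There are piecewise constant prices $y_i(t),z_s(t)\ge0$ with $\sum_iy_i(t)+\sum_sz_s(t)=\Phi(t)$ such that every eligible $\pi\in\Pi_i$ satisfies
\begin{equation}
\label{eq:dual}
w_ig_i(t)^2q_\pi\le3\omega_i(t)y_i(t)+3\ell_\pi z_{s(\pi)}(t)+100e_\pi .
\end{equation}
\end{lemma}
\begin{proof}
Replace the right sides of \eqref{eq:c1} and \eqref{eq:c2} by a vector $v\ge0$, and let $\phi(v)$ be the resulting value. The function $\phi$ is finite, concave, nondecreasing and positively homogeneous. It has a supergradient $(y,z)\ge0$ at the all-ones vector. Homogeneity gives $\phi(v)\le\langle(y,z),v\rangle$, with equality at that vector. Taking $v$ to be the constraint column of $\pi$ proves \eqref{eq:dual}. Set $y_i=0$ for inactive frames, and keep the prices fixed between events.
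\end{proof}

\subsection{Analysis of RLR}
An offline policy could use a server exactly when its price is briefly low. We handle this by charging each frame a quantile of the price over its interval $I_i$.

\begin{lemma}
\label{le:charge}
Use the rates of RLR and let $K=\beta\kappa/\alpha$. Every offline policy satisfies
\begin{equation}
\sum_iw_i\gamma_i^2\,\Prob(\mathcal C_i)\le12\beta\kappa\int_0^T\Phi\,dt+100\kappa E_T^* .
\end{equation}
\end{lemma}
\begin{proof}
Ignore frames with $\gamma_i=0$. Put $d_i=r_i+\gamma_i/K$, so that $\beta(d_i-r_i)\le|I_i|$ and $d_i\le T$.

Let $\pi\in\Pi_i$ have span at most $|I_i|$. By \eqref{eq:persist}, it is eligible throughout $I_i$, and
\begin{equation}
\label{eq:ratio}
\frac{\gamma_i}{g_i(t)}\le\frac{|I_i|}{\omega_i(t)}\le1\qquad(t\in I_i).
\end{equation}
Multiplying \eqref{eq:dual} by $|I_i|/\omega_i(t)$ gives, for $t\in I_i$,
\begin{equation}
\label{eq:point}
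w_i\gamma_i^2q_\pi\le3|I_i|\,y_i(t)+3\ell_\pi z_{s(\pi)}(t)+100e_\pi .
\end{equation}
Let $\zeta_{is}$ be the smallest number such that $z_s(t)\le\zeta_{is}$ on at least one third of $I_i$. Averaging \eqref{eq:point} over that part of $I_i$, with $s=s(\pi)$, yields
\begin{equation}
\label{eq:avg}
w_i\gamma_i^2q_\pi\le9\int_0^Ty_i\,dt+3\ell_\pi\zeta_{i,s(\pi)}+100e_\pi .
\end{equation}

Let $L_{is}$ be the expected work that the offline policy gives frame $i$ on server $s$ by time $d_i$, counting both stages. Let $e_i^*$ be the frame's expected charge by that time. Apply \eqref{eq:avg} to the plan of Lemma \ref{le:plan} and average over the conditioning. A plan succeeds with probability at most $\kappa q_\pi$, so
\begin{equation}
\label{eq:frame}
\frac{w_i\gamma_i^2}{\kappa}\Prob(\mathcal C_i)\le9\int_0^Ty_i\,dt+3\sum_s\zeta_{is}L_{is}+100e_i^* .
\end{equation}

It remains to sum the middle term. Fix $s$ and $v\ge0$, and define
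\[
P_v=\{t\in[0,T]:z_s(t)>v\},\qquad \Omega_v=\bigcup_{i:\zeta_{is}>v}I_i .
\]
Each interval in this union satisfies $|I_i\setminus P_v|\le\frac12|I_i\cap P_v|$. Choose a minimal subfamily with the same union. It covers each point at most twice, because among three intervals with a common point, one is contained in the union of the other two. Summing over the subfamily gives $|\Omega_v\setminus P_v|\le|P_v|$. Hence $|\Omega_v|\le2|P_v|$.

The work counted in $L_{is}$ is performed during $I_i$. The link and processor of server $s$ together work at rate at most $2\beta$. Therefore
\begin{equation}
\sum_{i:\zeta_{is}>v}L_{is}\le2\beta|\Omega_v|\le4\beta|P_v| .
\end{equation}
Integrating over $v$ gives
\begin{equation}
\sum_i\zeta_{is}L_{is}\le4\beta\int_0^Tz_s\,dt .
\end{equation}
Now sum \eqref{eq:frame} over $i$. The claim follows from $9\le12\beta$, $\sum_ie_i^*\le E_T^*$ and Lemma \ref{le:dual}.
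\end{proof}

\begin{theorem}
\label{th:main}
In the model of Section \ref{sec:model}, RLR satisfies
\begin{equation}
J_T\le40\,\beta\kappa\,J_T^*
\end{equation}
for every instance, every horizon $T$ and every offline policy.
\end{theorem}
\begin{proof}
The chosen objective in (P2) is nonnegative at all times, so $100E_T\le V$. Theorem \ref{th:upper} and Lemma \ref{le:value} then give
\begin{equation}
\label{eq:JA}
J_T\le\Big(\frac54+\frac1{95}\Big)A .
\end{equation}
The chosen objective is also at least $0.99\,\Phi(t)$. Hence
\begin{equation}
\int_0^T\Phi\,dt\le\frac{100}{99}V\le\frac{100}{99}\cdot\frac{20}{19}A\le\frac{16}{15}A .
\end{equation}
Apply Theorem \ref{th:any} and Lemma \ref{le:charge} with $K=16\beta\kappa$:
\begin{align}
\frac{16}{17}A&\le(16\beta\kappa+1)F_T^*+\frac38\int_0^T\Phi\,dt+\frac{25}{8\beta}E_T^*\nonumber\\
&\le17\beta\kappa J_T^*+\frac25A .
\end{align}
Since $A$ is finite, rearranging gives
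\begin{equation}
\label{eq:AJ}
A\le\frac{1445}{46}\,\beta\kappa J_T^* .
\end{equation}
The product of the constants in \eqref{eq:JA} and \eqref{eq:AJ} is less than $39.6$.
\end{proof}

The proof shows why age behaves differently from delay. Beating the virtual age by a large factor requires proportionally more value, and the prices show that so much value is unavailable. RLR can therefore give up a fixed fraction of the capacity at only a fixed-factor cost. Skipped frames leave no backlog.

Taking $Y=0$, $Z=1$, $\chi=0$ and deterministic $X$ gives a result for ordinary AoI. It extends the constant-ratio guarantee of \cite{svsingle} to many sources and servers.

\begin{corollary}
Consider any number of weighted sources and constant-speed servers, with preemption and resumption allowed and each update assigned to at most one server. Updates have arbitrary arrival times and arbitrary server-dependent sizes, fixed in advance and revealed on arrival. There is a randomized $40$-competitive policy for total weighted AoI.
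\end{corollary}

\subsection{Slowly Varying Capacities}
Capacities may cover a wide range over a day while changing little during the life of one frame. An offline policy has \emph{latency limit} $H>0$ if it never works on or delivers frame $i$ after time $r_i+H$. Against such policies, the ratio depends on the local swing.

\begin{theorem}
\label{th:slow}
Suppose that each speed changes by at most a factor $\lambda\ge1$ within every interval of length
\[
\Theta=7\lambda^2H\ln(100\beta).
\]
There is an online policy, using $\lambda$ and $H$, that satisfies $J_T\le40\lambda^2\kappa J_T^*$ for every $T$ and every offline policy with latency limit $H$.
\end{theorem}
\begin{proof}
Put $h=\lambda^2H$ and modify RLR in two ways. First, measure the transmission and computation work of frame $i$ on server $s$ in units of $B_s(r_i)/\lambda$ and $C_s(r_i)/\lambda$, respectively. In these units, full speed lies in $[1,\lambda^2]$ during $[r_i,r_i+\Theta]$, and is always at least $1/\beta$. Second, replace the window in \eqref{eq:window} by
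\[
\omega_i(t)=\min\{\alpha g_i(t),h\}.
\]
The window is still nonincreasing. Thus \eqref{eq:third}, Lemmas \ref{le:value} and \ref{le:dual}, and Theorem \ref{th:any} remain valid.

\emph{The offline bound.} Take $K=\lambda^2\kappa/\alpha$ and
\begin{align*}
I_i&=[r_i,\ r_i+\min\{\alpha\gamma_i,h\}),\\
d_i&=r_i+\min\{\gamma_i/K,H\}.
\end{align*}
By the latency limit, $\mathcal C_i$ is the event of correct delivery by $d_i$. Relations \eqref{eq:persist} and \eqref{eq:ratio} still hold, and $\lambda^2(d_i-r_i)\le|I_i|$. Before $d_i$, a frame given a fraction $f$ of a resource receives work at rate at most $\lambda^2f$. The proofs of Lemmas \ref{le:plan} and \ref{le:charge} therefore apply with $\lambda^2$ in place of $\beta$. So does \eqref{eq:AJ}.

\emph{Time in the stack.} Put $\xi=6h\ln(100\beta)$, so that $\xi+h\le\Theta$. Every frame is launched within time $h$ of its generation. During $[t_i,t_i+\xi]$, frame $i$ and all later launches are consequently served at speed at least one. Thus $D_i>\xi$ implies $Q_s(t_i,t_i+\xi]\ge\xi-h$.

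The jumps of $Q_s$ are at most $h$, and its compensator has rate at most $1/2$. Since $2^{v/h}-1\le v/h$ for $0\le v\le h$, the process
\[
2^{Q_s(t_i,t_i+t]/h}\,e^{-t/(2h)},\qquad t\ge0,
\]
is a supermartingale. Markov's inequality gives
\begin{equation}
\Prob(D_i>\xi\mid\mathcal H_{t_i})\le2e^{-(\ln2-1/2)\xi/h}\le\frac1{50\beta}.
\end{equation}
We have $\tau_i\le W_i$ when $D_i\le\xi$, and $\tau_i\le\beta W_i$ always. Hence $\E[\tau_i\mid\mathcal H_{t_i}]\le1.02\,W_i$ for every launched frame.

Whether frame $j$ appears in the sum in \eqref{eq:stack} is determined by $\mathcal H_{t_j}$. Conditioning each term at its launch and then applying optional stopping gives
\[
\E[D_i\mid\mathcal H_{t_i}]\le1.02\,W_i+0.51\,\E[D_i\mid\mathcal H_{t_i}].
\]
Thus \eqref{eq:delay} holds with $2.09$ in place of $2$. Steps 1 and 3 of Theorem \ref{th:upper} are unchanged and yield $F_T\le(1+4.18\alpha)A$. As before, $E_T\le A/95$. The theorem follows from
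\[
\Big(1+\frac{4.18}{16}+\frac1{95}\Big)\frac{1445}{46}<40 .\qedhere
\]
\end{proof}

For example, \cite{li} uses five-minute slots and a baseline with a latency constraint of $0.5$ seconds. For $H=0.5$ seconds, $\lambda=2$ and $\beta=1000$, we have $\Theta<162$ seconds. If capacities at most double or halve between consecutive slots, Theorem \ref{th:slow} gives ratio $160\kappa$ against policies with that latency limit, despite the thousandfold range. The online policy itself is not subject to the limit.

\section{Lower Bounds and Discussions}
\label{sec:lower}
\subsection{Dependence on Capacity Swing and Profiling Error}

\begin{theorem}
\label{th:lower}
If a randomized online policy is $R$-competitive on all instances with parameters $\beta$ and $\kappa$, then
\begin{equation}
R\ge\max\{2\beta/5,\ 2\kappa-1\}.
\end{equation}
This holds even with one camera, no energy charges, and $Z$ revealed to the online policy at each delivery.
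\end{theorem}
\begin{proof}
The camera has weight one and generates frames at times $1,2,\dots$. We use random instances. The inequality $J_T\le RJ_T^*$ is preserved when averaged over them.

\emph{Capacity swing.} Each frame has one option per server, with $X=1$, $Y=\beta$ and $Z=1$. All links have speed one. In each interval $[k,k+1)$, one independently and uniformly chosen processor has speed $\beta$, and the others have speed one.

The offline policy sends frame $k$ to the server that will be fast during $[k+1,k+2)$. Every latency is two, so its average AoPI tends to $5/2$.

An online policy selects the server at least one time unit before computation starts. A frame can have latency at most $\beta$ only if that server is fast in one of at most $\beta$ intervals that begin after the selection. This has probability at most $\beta/S$. For $t>\beta$, the event $\Delta(t)\le\beta$ requires such a latency for one of at most $\beta+1$ frames. Hence
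\begin{equation}
\E\Delta(t)\ge\beta\Big(1-\frac{\beta(\beta+1)}{S}\Big).
\end{equation}
Letting $T\to\infty$ and then $S\to\infty$ gives $R\ge2\beta/5$.

\emph{Profiling error.} Now all speeds are one. Each frame has $M$ options, all with $X=Y=0$ and $\hat p=1/\kappa$. One independently and uniformly chosen option has true accuracy one, and the others have accuracy $1/\kappa$. The offline average AoPI tends to $1/2$.

Whichever option the online policy selects, it succeeds with probability $p=1/\kappa+(1-1/\kappa)/M$, independently of its earlier observations. It can do no better than to process every frame immediately. The gaps between correct frames are then geometric, and the average AoPI tends to $1/p-1/2$. Letting $M\to\infty$ gives $R\ge2\kappa-1$.
\end{proof}

\subsection{Scope of the Results}
The upper bounds hold instance by instance. They therefore also hold in expectation when content, channel gains and capacities are generated by an arbitrary exogenous random process, provided that the assumptions hold conditionally on its realization. That process need not be stationary or Markov.

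With deterministic work, each option has one useful plan, and (P2) is an ordinary linear program with at most one variable per option of an active frame. For general laws it also involves a search over timeouts, for which we make no running-time claim.

A per-frame floor on profiled accuracy can be imposed by removing options, and a penalty for inaccurate configurations can be included in $\chi$. Neither is equivalent to the long-run accuracy constraint of \cite{li}. Finally, the constant $40$ is a worst-case bound that we have not optimized, and we report no experiments.

\section{Conclusion and Future Work}
\label{sec:end}
We proved that server selection, configuration choice and scheduling can be performed online within a factor $40\beta\kappa$ of the offline optimal AoPI plus energy. The result allows arbitrary frame times and arbitrary known work distributions. It assumes independent frames, one link per server, per-frame routing and resumable work. The ratio does not depend on the size of the system, and its dependence on each of $\beta$ and $\kappa$ is optimal when the other is fixed. The best constant and the exact joint dependence on these parameters remain open, as do the cases of links shared between servers and long-run accuracy constraints.

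\end{document}
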